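# Lower Bounds for Global Causality in Free-Choice Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much of its past a concurrent system must remember for its causal behaviour to be compared with that of another. Gutierrez proposed modal logics that remember only the last transition. He stated that one of them captures history-preserving (hp) bisimilarity on a class containing the safe free-choice nets without auto-concurrency, and conjectured that two others do so on these nets. We show that the statement and both conjectures are *false*, and we measure by how much. Even if formulae may name $k$ past events, there are such nets of size $O(k)$ that satisfy the same formulae and have different pomset traces. A *linear* number of names is necessary and sufficient. Moreover, even when the *whole state graph is part of the input*, hp bisimilarity of these nets is EXPTIME-complete, every equivalence between it and its hereditary version is EXPTIME-hard, and pomset-trace equivalence is EXPSPACE-complete. All our lower bounds use non-live nets made of two sequential processes, on whose state graphs Gutierrez's logical equivalences are decidable in polynomial time.

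## 1 Introduction

A partial order model of a concurrent system carries two kinds of causal information. Its state graph, equipped with an independence relation, tells us whether two consecutive steps commute. This is *local* causality. Each run also has a causal order, which may relate events that lie far apart and which is not determined by the state reached. This is *global* causality, and it is what equivalences such as history-preserving (hp) bisimilarity compare. Whenever local information suffices for this comparison, one can hope to verify causal behaviour with the ordinary algorithms for state graphs.

Gutierrez [8] developed this idea through his Trace Fixpoint Logic $\mathbb L_\mu$ and its fragments $\mathcal L^c_\mu$ and $\mathcal L^\otimes_\mu$. His Theorem 3.27 states that $\mathcal L^c_\mu$ captures hp bisimilarity on $\Xi$-systems, a class that includes all safe free-choice nets without auto-concurrency. His Conjectures 3.17 and 3.30 say that $\mathcal L^\otimes_\mu$ and $\mathbb L_\mu$ capture it on free-choice systems without auto-concurrency. He also suggests that locality might make the equivalence problem easier.

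We first show that the theorem and both conjectures fail, and that no bounded number of remembered events repairs them. We extend $\mathbb L_\mu$ with $k$ variables that name past events. We then construct two safe free-choice nets without auto-concurrency, of size $O(k)$, which the extended logic cannot separate although their sets of partially ordered runs differ. This is optimal up to a constant factor, because one variable per place always suffices.

We then show that no other logic with a tractable equivalence problem can capture hp bisimilarity on these nets. Jategaonkar and Meyer [11] proved that, for safe nets, hp bisimilarity is EXPTIME-complete and pomset-trace equivalence is EXPSPACE-complete. Their lower bounds are inherited from interleaving equivalences and depend on a net having exponentially many states. Once the state graph is given, the interleaving problems drop to P and PSPACE [13]. We prove that the causal problems do not drop at all. This holds for safe free-choice nets without auto-concurrency, over a fixed alphabet, in which no three events are concurrent. The EXPTIME bound covers every equivalence between hereditary hp bisimilarity and hp bisimilarity.

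All the constructions store data in the *order* in which tokens were produced. A marking forgets this order, but the causal structure keeps it. A net with polynomially many markings can therefore hold the whole tape of a Turing machine. The nets we build can deadlock, and we make no claim about live nets.

The paper is organised as follows. Section 2 fixes the models, equivalences and logics. Section 3 introduces the nets that we use. Section 4 contains the results on logics and Section 5 those on complexity. Section 6 discusses related work and Section 7 concludes.

## 2 Preliminaries

### 2.1 Nets and State Graphs

All nets are finite, labelled and *safe*: no reachable marking has two tokens on a place. A net is *free-choice* if, whenever a place has several output transitions, it is the only input place of each of them.

A *run* is a finite firing sequence from the initial marking, and its transition occurrences are *events*. *Causality* $<$ is the least transitive relation in which the producer of a token precedes its consumer. Events of different runs are identified as in the unfolding [16], and the set of events of a run is a *configuration*. Two events are *concurrent* if they lie in a common configuration and are unordered. A net has *auto-concurrency* if two concurrent events have the same label. Safe free-choice nets without auto-concurrency are $\Xi$-systems [8, Definition 3.20].

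The *state graph* of a net has the reachable markings as vertices and the firings as edges. Two edges are independent if their transitions have disjoint neighbourhoods and are enabled together at some reachable marking. This is the transition system with independence that [8] associates with the net. Two consecutive edges of a run are independent exactly when their events are concurrent.

We call an equivalence problem *explicit* if its input consists of two nets together with their state graphs. Lower bounds for explicit problems also hold when only the state graphs are given.

### 2.2 Equivalences and Games

The *pomset* of a configuration is its isomorphism class as a labelled partial order. Two nets are *pomset-trace equivalent*, written $\sim_{pt}$, if their configurations have the same pomsets.

**Definition 2.1 ([2, 7, 18]).** An *hp bisimulation* between nets $N$ and $N'$ is a set of triples $(C,f,C')$, where $f$ is an isomorphism from a configuration $C$ of $N$ to a configuration $C'$ of $N'$. It must contain the empty triple. Whenever either configuration of a triple is extended by one event, the other must be extendable by one event so that the extended triple is again in the set. The bisimulation is *hereditary* if it is also closed under restriction to subconfigurations. We write $\sim_{hp}$ and $\sim_{hhp}$ for the resulting equivalences. ◁

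We have ${\sim_{hhp}}\subseteq{\sim_{hp}}\subseteq{\sim_{pt}}$. In the *hp game*, Adam adds an event on either side, and Eve must answer on the other side so that the matching remains an isomorphism. She can answer forever iff $N\sim_{hp}N'$.

**Theorem 2.2 (Jategaonkar and Meyer [11]).** *For finite safe nets, $\sim_{hp}$ is in EXPTIME and $\sim_{pt}$ is in EXPSPACE.*

### 2.3 Modal Logics for Causality

**Definition 2.3.** The logic $\mathbb L^k$ has $k$ variables $x$ and the formulae

$$\phi ::= \mathrm{tt}\mid\neg\phi\mid\phi\wedge\phi\mid\langle a\rangle_c\phi\mid\langle a\rangle_{nc}\phi\mid\langle\otimes\rangle\phi\mid{\downarrow}x.\phi\mid x .$$

A *position* $(\pi,R,\eta)$ consists of a run $\pi$, a subset $R$ of the set $\mathrm{en}(\pi)$ of events enabled after $\pi$, and a partial map $\eta$ from variables to events of $\pi$. At this position:

- $\langle a\rangle_c\phi$ holds if $\phi$ holds at $(\pi e,\mathrm{en}(\pi e),\eta)$ for some $a$-labelled $e\in R$ caused by the last event of $\pi$. If $\pi$ is empty, every $e$ counts as caused.
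- $\langle a\rangle_{nc}\phi$ is defined likewise, with $e$ not caused by the last event.
- $\langle\otimes\rangle\phi$ holds if $\phi$ holds at $(\pi,M,\eta)$ for some maximal set $M\subseteq R$ of pairwise concurrent events.
- ${\downarrow}x.\phi$ holds if $\phi$ holds after $x$ is bound to the last event of $\pi$. If $\pi$ is empty, nothing is bound.
- $x$ holds if $\eta(x)$ is defined and equals or causes the last event of $\pi$.

Two nets are *$\mathbb L^k$-equivalent* if their initial positions $(\epsilon,\mathrm{en}(\epsilon),\emptyset)$ satisfy the same formulae. ◁

The logic $\mathbb L^0$ is the fixpoint-free part of $\mathbb L_\mu$. The logical equivalences of [8] are defined by fixpoint-free formulae [8, Definition 3.11]. Hence $\mathbb L^0$-equivalence is $\sim_{\mathbb L_\mu}$, and it implies equivalence for $\mathcal L^c_\mu$ and $\mathcal L^\otimes_\mu$. The variables follow the event-based logics of [1, 17].

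## 3 Free-Choice Systems with Two Processes

In this section we give a notation for programming free-choice nets, and use it to store bits in the causal order.

### 3.1 Duets

A *process* is a finite automaton whose states are *active* or *waiting*. An active state $s$ has a set of *steps* $(s,a,O,s')$, where $a$ is a label, $O$ is a set of *signals* that the step sends, and $s'\ne s$. A waiting state $s$ has one awaited signal $p(s)$ and one successor $n(s)\neq s$.

Take two processes $X$ and $Y$ with disjoint labels, such that every signal is sent only by one of them and awaited only by the other. Their net has the following places:

- one for each state and one for each signal;
- $\mathit{call}_p$ and $\mathit{got}_p$ for each signal $p$;
- $\mathit{pick}_s$ for each waiting state $s$;
- $\mathit{dead}_X$ and $\mathit{dead}_Y$.

To *enter* $s$ is to mark $s$ and, if $s$ is waiting, also $\mathit{call}_{p(s)}$. The initial marking enters the two initial states. The transitions are listed below. Here $Z$ is the receiving process, and the labels in the last four rows are new.

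| one for each | consumes | effect | label |
|---|---|---|---|
| step $(s,a,O,s')$ | $s$ | marks $O$, enters $s'$ | $a$ |
| signal $p$ | $\mathit{call}_p,\ p$ | marks $\mathit{got}_p$ | $\mathsf{get}_Z$ |
| waiting state $s$ | $\mathit{got}_{p(s)}$ | marks $\mathit{pick}_s$ | $\mathsf{try}_Z$ |
| signal $p$ | $\mathit{got}_p$ | marks $\mathit{dead}_Z$ | $\mathsf{try}_Z$ |
| waiting state $s$ | $\mathit{pick}_s,\ s$ | enters $n(s)$ | $\mathsf{go}_Z$ |

**Definition 3.1.** This net is a *duet* if no signal is ever sent while its place is marked. ◁

A wait in state $s$ thus consists of a get, a try and a go. The try is *good* if it marks $\mathit{pick}_s$. Otherwise it is *bad*, and the process never moves again. Both kinds are available after every get. An *arrow* leads from an event that sends a signal to the get that consumes it.

The *shape* of a configuration is the pair of label sequences of $X$ and $Y$, with each try marked good or bad. Between two configurations with the same label sequences, the *canonical bijection* matches the $j$-th events of each process.

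**Lemma 3.2.** *Every duet has the following properties.*

1. *It is safe and free-choice, it has no auto-concurrency, and no three events are pairwise concurrent. Two enabled events are concurrent iff they belong to different processes.*
2. *In a configuration, the events of each process form a chain. An event $e$ of one chain causes an event $e'$ of the other iff some arrow starts at or after $e$ in the first chain and ends at or before $e'$ in the second.*
3. *Any isomorphism between configurations of duets with the same labels for $X$, and the same labels for $Y$, is the canonical bijection.*
4. *The state graph can be built in time polynomial in the size of the net and in the number of different sets of signals that are marked at reachable markings.*

*Proof.* Only active states and the places $\mathit{got}_p$ can have several output transitions, and these transitions have no other input. So the net is free-choice.

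Each process has exactly one token on its active states and its *call*, *got*, *pick* and *dead* places. All its transitions consume and reproduce this token. Hence its events form a chain, and its enabled events are pairwise in conflict. A waiting state is marked only from its entry until the corresponding go. Together with Definition 3.1, this gives safety. The two processes consume from disjoint sets of places and have disjoint labels. Claims 1 and 3 follow.

Causality is generated by the two chains and the arrows. The last arrow on a path from $e$ to $e'$ is as required in claim 2, and the converse is immediate.

Finally, apart from signals, each process marks at most two places. This bounds the number of markings, and exploring them gives claim 4. ∎

Conflicting transitions of a duet have equal presets. So duets are also free-choice in the behavioural sense of [8, Definition 3.16].

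We describe processes by programs with finitely many variable values. Different active instructions have different labels. A label depends on data only where we say so or show a subscript. A *secret* choice is a choice between steps with the same label.

### 3.2 Storing Bits in the Causal Order

A *cell* uses three signals $r,d_0,d_1$. One process writes the cell and the other reads it:

- **write $b$:** send $r$; send $d_b$; send $d_{1-b}$.
- **read:** wait for $r$; secretly choose a *guess* $g\in\{0,1\}$; wait for $d_g$; wait for $d_{1-g}$.

The second and third events of a write are its *early send* and its *late send*. The gets of the last two waits of a read are its *data gets*. Once a cell $\gamma$ has been guessed, its *error* is $\delta(\gamma)=b\oplus g$. The signal $r$ ensures that $b$ is fixed before $g$, so a guess can be made with either error.

**Definition 3.3.** A *ring* of length $m$ has cells $A_1,A_2,\dots$ written by $X$ and cells $B_1,B_2,\dots$ written by $Y$. Two cells share their signals iff they have the same letter and their indices agree modulo $m$.

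- For $i=1,2,\dots$, process $Y$ reads $A_i$ and writes its guess to $B_i$.
- Process $X$ first writes $A_1,\dots,A_m$ and then reads $B_1,B_2,\dots$ in order. It writes the cells $A_{i+m}$, if at all, in order and each after reading $B_i$. It may take other steps that involve no signals, and it may halt.

The labels used for reading and writing are the same in all rings. ◁

**Lemma 3.4.** *Rings have the following properties.*

1. *A ring is a duet, and its state graph can be built in polynomial time.*
2. *If the first data get of $\gamma$ has occurred, it is caused by the late send of $\gamma$ iff $\delta(\gamma)=1$.*
3. *If two configurations have the same shape and the same errors, their canonical bijection is an isomorphism. If their errors differ at a single cell $\gamma$, it preserves and reflects $e<e'$ whenever $e$ is not the late send of $\gamma$.*
4. *Whether a get is enabled depends only on the shape and on the error of the cell being read. The error is irrelevant once the late send of that cell has occurred.*

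*Proof.* (1) The write of $A_{i+m}$ starts after $B_i$ has been read, hence after $A_i$ has been read. The write of $B_{i+m}$ starts after $A_{i+m}$ has been read, hence after $B_i$ has been read. So no signal is sent to a marked place. In each direction, the cells that have been started but not completely read form an interval of at most $m$ indices. All but the first and last of them have all three signals marked. This leaves $O(m^2)$ sets of signals per direction, and Lemma 3.2(4) applies.

(2) All earlier gets of the reader consume signals sent before the early send of $\gamma$. The first data get consumes the signal of the early send if $\delta(\gamma)=0$, and that of the late send otherwise. Now apply Lemma 3.2(2).

(3) The shape and the errors determine all arrows, which gives the first claim. For the second, only the arrows into the data gets of $\gamma$ differ. Apply Lemma 3.2(2) to an event $e$ of the writer and an event $e'$ of the reader. If $e$ is after the late send, none of these arrows qualifies. If $e$ is at or before the early send, one of them qualifies iff $e'$ is at or after the first data get, whatever the error. The only remaining event of the writer is the late send.

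(4) The shape tells us whether the reader is about to perform a get. The shape and the error identify the send that it needs. After the late send, all sends of the cell have occurred. ∎

## 4 Logics for Local Causality

We now determine, up to a constant factor, how many past events a formula must be able to name in order to capture hp bisimilarity.

### 4.1 Local Causality Does Not Determine Global Causality

Fix $k\ge0$ and put $m=k+3$. For $v\in\{0,1\}$, let $N_v$ be the ring of length $m$ in which $X$ runs the following program.

> Write $0$ to $A_1,\dots,A_m$. Read $B_1,\dots,B_m$, with guesses $g_1,\dots,g_m$. Perform $\mathsf{out}_{v\oplus g_1\oplus\dots\oplus g_m}$ and halt.

Each process remembers only an index and a bounded number of bits. Hence $N_v$ has $O(m)$ places and transitions. Since $g_i=\delta(A_i)\oplus\delta(B_i)$, the subscript of the output is

$$v\oplus\bigoplus_{i=1}^m\big(\delta(A_i)\oplus\delta(B_i)\big).\tag{1}$$

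**Lemma 4.1.** $N_0\not\sim_{pt}N_1$.

*Proof.* Both nets have configurations that contain an output. In such a configuration all $2m$ cells have been read. By Lemmas 3.2(3) and 3.4(2), its pomset determines every error. By (1), it therefore determines $v$. ∎

**Lemma 4.2.** *$N_0$ and $N_1$ are $\mathbb L^k$-equivalent.*

*Proof.* The idea is to reverse one error, in a cell whose late send no formula can refer to any more.

Let $\gamma$ be a cell or the symbol $\bot$. Call a run $\pi$ of $N_0$ and a run $\pi'$ of $N_1$ *$\gamma$-twins* if they have the same sequence of labels and the same shape, and the two errors of a guessed cell differ iff that cell is $\gamma$. Enabled events $e$ and $e'$ are *partners* if $\pi e$ and $\pi'e'$ are again $\gamma$-twins. Call $\gamma$ *admissible* for $(\pi,\eta)$ in the following two cases:

- $\gamma=\bot$, and the late send of $A_m$ is not in $\pi$;
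- $\gamma$ is a cell whose late send is in $\pi$, but is neither the last event of $\pi$ nor in the range of $\eta$.

*Claim.* If $\pi,\pi'$ are $\gamma$-twins and $\gamma$ is admissible, then every event enabled on either side has a partner.

Sends and go events are copied. A try is answered by a try of the same kind. A guess is answered by the guess that has the required error. A get is enabled on both sides or on neither, by Lemma 3.4(4). If an output is enabled, then $\gamma\ne\bot$ and all $2m$ cells have been guessed. The two sides then differ in $v$ and in exactly one error, so by (1) their outputs have the same label. This proves the claim.

Relate positions $(\pi,R,\eta)$ and $(\pi',R',\eta')$ if, for some $\gamma$ admissible for $(\pi,\eta)$:

- the runs are $\gamma$-twins;
- $\eta'$ is the image of $\eta$ under the canonical bijection;
- every event of $R$ has a partner in $R'$, and conversely.

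The initial positions are related, with $\gamma=\bot$. We show by induction on formulae that related positions satisfy the same formulae. The Boolean cases are immediate.

*The formula $x$.* The event $\eta(x)$ is not the late send of $\gamma$, so Lemma 3.4(3) applies.

*The formula ${\downarrow}x.\phi$.* The last event is not the late send of $\gamma$. So $\gamma$ stays admissible and the new positions are related.

*The formula $\langle\otimes\rangle\phi$.* By Lemma 3.2(1), a maximal concurrent subset of $R$ consists of one event from each process represented in $R$. The same processes are represented in $R'$. Choosing a partner in $R'$ for each of these events gives a maximal concurrent subset of $R'$, and the resulting positions are related. The converse is symmetric.

*The formulae $\langle a\rangle_c\phi$ and $\langle a\rangle_{nc}\phi$.* Let $e\in R$ and $e'\in R'$ be partners. By Lemma 3.4(3), the last event of $\pi$ causes $e$ iff the last event of $\pi'$ causes $e'$. If $\gamma$ is admissible for $(\pi e,\eta)$, the claim shows that the new positions are related.

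Otherwise $\gamma=\bot$ and $e$ is the late send of $A_m$. At this point $X$ has made no guess. For at most one index $i$, process $Y$ has guessed $A_i$ without having finished writing $B_i$. For every other $i<m$, one of $A_i$ and $B_i$ is completely written and not yet guessed. This gives at least $m-2=k+1$ such cells, none of which is $A_m$. The late send of one of them, say $\gamma'$, lies outside the range of $\eta$. Then $\gamma'$ is admissible for $(\pi e,\eta)$. As $\gamma'$ has not been guessed, $\pi e$ and $\pi'e'$ are $\gamma'$-twins. By the claim, the new positions are again related. ∎

### 4.2 The Number of Variables

The matching upper bound uses the idea, due to Vogler [20] and to Jategaonkar and Meyer [11], of remembering the producers of the current tokens.

**Lemma 4.3.** *If two safe nets have $p$ places in total and are $\mathbb L^p$-equivalent, then they are hp bisimilar.*

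*Proof.* Use one variable $x_q$ for each place $q$ of either net. Consider the pairs of positions $(\pi,\mathrm{en}(\pi),\eta)$ and $(\pi',\mathrm{en}(\pi'),\eta')$ such that:

- they satisfy the same formulae;
- the map $f$ that matches the $j$-th events of the two runs is an isomorphism, and $\eta'=f\circ\eta$;
- on the side to which $q$ belongs, $x_q$ names the last event that marked $q$, if there is one.

The initial positions form such a pair. Let $e$ be an $a$-labelled event enabled after $\pi$. There is an $a$-labelled $e'$ such that the positions after $\pi e$ and $\pi'e'$, with $\eta$ and $\eta'$ unchanged, satisfy the same formulae. Otherwise, since there are finitely many candidates, a single conjunction $\phi$ would hold after $e$ and fail after every candidate. Then $\langle a\rangle_c\phi\vee\langle a\rangle_{nc}\phi$ would separate the original positions.

Every producer of a token consumed by $e$ is named by a variable. So the causes of $e$ form the downward closure of $\{\eta(x):\eta(x)<e\}$, and likewise for $e'$. The formulae $x$ have the same values on both sides. Hence $f$ maps the causes of $e$ onto those of $e'$, and it extends to an isomorphism.

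On both sides, now bind $x_q$ to the new event for each output place $q$ of $e$ or of $e'$. Because the logic has ${\downarrow}$, the positions still satisfy the same formulae, and the third condition is restored. Events enabled after $\pi'$ are treated symmetrically. The maps $f$ therefore form an hp bisimulation. ∎

**Theorem 4.4 (Linearly many variables).** *For every $k\ge 0$ there are two duets of size $O(k+1)$ that are $\mathbb L^k$-equivalent but not pomset-trace equivalent. Consequently, the least $k$ for which $\mathbb L^k$-equivalence implies hp bisimilarity on nets with at most $p$ places is $\Theta(p)$. This holds both for all safe nets and for safe free-choice nets without auto-concurrency.*

*Proof.* Combine Lemmas 4.1, 4.2 and 4.3 with Lemma 3.2(1). ∎

**Corollary 4.5.** *On safe free-choice nets without auto-concurrency, none of $\mathcal L^c_\mu$, $\mathcal L^\otimes_\mu$ and $\mathbb L_\mu$ captures hp bisimilarity. Thus Theorem 3.27 and Conjectures 3.17 and 3.30 of [8] are false.*

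*Proof.* Take $k=0$ in Theorem 4.4. ∎

**Remark 4.6.** The step of [8] that fails is Lemma 3.25, which concludes that locally synchronous runs have isomorphic causal orders. The twins built in Lemma 4.2 agree on the independence of consecutive events, but their pomsets differ once $\gamma$ has been read. Corollary 4.7 of [8] fails as well, since it identifies $\sim_{\mathbb L_\mu}$ with an equivalence that is defined as a refinement of $\sim_{hp}$. ◁

The logical equivalences themselves are easy to decide on duets.

**Proposition 4.7.** *For each of $\mathbb L_\mu$, $\mathcal L^c_\mu$ and $\mathcal L^\otimes_\mu$, the explicit equivalence problem for duets is in P.*

*Proof.* The truth of an $\mathbb L^0$ formula depends only on the last edge of the run and on $R$, viewed as a set of edges. In every position that can arise, $R$ either contains all edges leaving the current marking or, by Lemma 3.2(1), has at most two elements. So there are polynomially many such pairs. They form a transition system with one relation for each modality of the logic in question, and on it that logic is Hennessy–Milner logic. Logical equivalence is therefore bisimilarity [9], which is in P [13]. ∎

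## 5 Games for Global Causality

One might still hope to replace $\mathbb L_\mu$ by another logic that captures hp bisimilarity and for which Proposition 4.7 holds. In this section we rule this out, without any complexity-theoretic assumption.

### 5.1 Automata with a Delay Line

**Definition 5.1.** A *delay automaton* has a finite set $Q$ of states, some of them initial, a set $F$ of final states, an alphabet $\Sigma$, a delay $m$ written in unary, and transitions $\Delta\subseteq Q\times\{0,1\}\times\Sigma\times\{0,1\}\times Q$. A *computation* on $w_1\dots w_n$ consists of states $q_0,\dots,q_n$ and bits $a_1,\dots,a_{n+m}$ such that $q_0$ is initial, $a_1=\dots=a_m=0$, and

$$(q_{i-1},a_i,w_i,a_{i+m},q_i)\in\Delta\qquad(1\le i\le n).$$

It accepts if $q_n\in F$.

A *delay game* is a delay automaton with one initial state and $\Sigma=\{0,1\}^2$, in which $\Delta$ is a total function of its first three components. In round $i$, Eve chooses a bit $\varepsilon_i$, then Adam chooses a bit $\alpha_i$, and the automaton reads $(\varepsilon_i,\alpha_i)$. Adam wins iff $q_i\in F$ for some $i\geq0$. ◁

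These are finite reachability games, so they are determined. The next lemma consists of two standard encodings.

**Lemma 5.2.** *Deciding the winner of a delay game is EXPTIME-hard. Deciding whether a delay automaton accepts every word is EXPSPACE-hard, for a fixed alphabet.*

*Proof.* By [3], acceptance is EXPTIME-hard for alternating machines with binary branching and a binary tape of $m$ cells, where $m$ is given in unary. The state of the game stores the round number modulo $m$, the machine state and the head position. The first $m$ rounds write the initial tape. Later rounds copy their bit, except when the scanned cell comes round. In that case the game performs one machine step, resolved by $\alpha_i$ if the machine state is existential and by $\varepsilon_i$ if it is universal. Halting machine states are never left, and the accepting ones define $F$. Adam wins iff the machine accepts.

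For the second claim we follow [14]. Fix a deterministic one-tape machine that decides an EXPSPACE-complete language in exponential space. Given an input, choose $m$ of polynomial size so that all configurations fit in $K=2^m$ cells, with the head never in the first or last cell. Concatenate the successive configurations into an infinite word $U$, repeating the halting configuration forever. Then $U_1\dots U_{K+1}$ is the initial configuration followed by a blank. For a fixed function $h$, we also have $U_{j+K}=h(U_{j-1},U_j,U_{j+1})$ for all $j\ge2$.

The automaton cuts its input into blocks of $m$ letters. Let $u$ be the word formed by the first letters of the blocks. The automaton accepts iff one of the following holds:

- the last block is incomplete;
- $u$ contains no accepting machine state;
- one of the first $K+1$ letters of $u$ is wrong;
- $u_{j+K}\ne h(u_{j-1},u_j,u_{j+1})$ for some $j\ge2$.

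It guesses which condition to check and, in the last case, the position $j$. To count $K$ blocks, it uses the delay line as a binary counter, which it increments once per block until overflow. Polynomially many states suffice. Some word is rejected iff a prefix of $U$ contains an accepting state. ∎

### 5.2 The Bisimulation Game

Fix a delay game. The state graph cannot hold the $m$ bits of its delay line, so $X$ will store them in the causal order. In each round Eve *claims* a value for the bit that is due, and Adam may *challenge* her claim. Process $Y$, which Adam can keep $m$ bits behind, then *probes* the stored bit.

The bit $a_i$ is stored in *record* $i$. A record has signals $r,z_0,z_1,y$ from $X$ to $Y$. It also has signals $\mathit{ack}$ and $u(\beta,S,\sigma)$ from $Y$ to $X$, for $\beta,\sigma\in\{0,1\}$ and $S\in\{L,R\}$. Two records share their signals iff their indices agree modulo $m$.

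To *store* $b$ in a record, $X$ performs two consecutive events $e_0$ and $e_1$. The event $e_0$ sends $r$ and $z_0$, the event $e_1$ sends $z_1$, and $e_b$ also sends $y$. Thus $y$ and $z_\beta$ come from the same event iff $\beta=b$.

**Process $Y$.** For $i=1,2,\dots$, using the signals of record $i$, wait for $r$ and then do one of the following.

- Perform $\mathsf{skip}$. Wait for $z_0$, $z_1$ and $y$ in turn, send $\mathit{ack}$, and go on to the next record.
- Perform $\mathsf{probe}_\beta$ for some $\beta\in\{0,1\}$. This step secretly chooses bits $\kappa_L,\kappa_R$, and sends $u(\beta,L,\kappa_L)$ and $u(\beta,R,\kappa_R)$. Then wait for $z_\beta$ if $\kappa_L=0$, or for $y$ if $\kappa_L=1$, and halt.

**Process $X$.** It keeps a state $q$ of the game, initially $q_0$, and a *side* $S\in\{L,R\}$. It first stores $0$ in records $1,\dots,m$. Round $i=1,2,\dots$ then has three parts.

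1. If $q\in F$ and $S=L$, it may perform $\mathsf{stop}$ and halt. If it does not, it performs $\mathsf{ask}$, secretly choosing a *tag* $t\in\{0,1\}^2$. When $S=L$, the extra tag $t=*$ is also available.
2. It performs $\mathsf{claim}_o$ for any $o=(\beta,\varepsilon)\in\{0,1\}^2$. The side becomes $R$ if $t=o$, and $L$ otherwise.
3. It does one of the following.
   - Perform $\mathsf{challenge}$, secretly choosing a bit $\sigma$. Wait for the signal $u(\beta,S,\sigma)$ of record $i$, and halt.
   - Perform $\mathsf{move}_\alpha$ for some $\alpha\in\{0,1\}$, and set $(b,q):=\Delta(q,\beta,(\varepsilon,\alpha))$. Wait for the $\mathit{ack}$ of record $i$, and store $b$ in record $i+m$.

Let $G_L$ and $G_R$ be the nets in which the initial side is $L$ and $R$, respectively. The labels of $X$ determine $q$ and all stored bits. A claim in round $i$, or a probe of record $i$, is *true* if its $\beta$ equals the bit $a_i$ stored in record $i$. Otherwise it is *false*.

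**Lemma 5.3.** *$G_L$ and $G_R$ are duets over a fixed alphabet. They and their state graphs can be built in polynomial time.*

*Proof.* Each process stores an index modulo $m$, at most one game state, and a bounded number of bits. So the nets have polynomial size.

Record $i+m$ is stored only after the $\mathit{ack}$ of record $i$ has been received. By then $Y$ has consumed all four signals of record $i$, and it has not yet sent the $\mathit{ack}$ of record $i+m$. The $u$-signals are sent by at most one event. Hence no signal is sent to a marked place.

The records that have been started but not completely consumed form an interval of at most $m$ indices. All but the first and last of them have all four signals marked. The outstanding acknowledgements also form such an interval, and at most two $u$-signals are marked. So Lemma 3.2(4) applies. ∎

**Lemma 5.4 (Soundness).** *If Adam wins the delay game, then $G_L\not\sim_{hp}G_R$.*

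*Proof.* We give a winning strategy for Adam in the hp game. Whenever he completes a wait, he plays the good try followed by the go. Eve must then use the good try too, or she loses at once.

Adam first lets $X$ store the initial records. At the start of each round $i$ he maintains the following invariant:

- the sides are $L$ in $G_L$ and $R$ in $G_R$;
- all claims so far were true, and the moves $\alpha$ followed his winning strategy;
- $Y$ has skipped records $1,\dots,i-1$ and has not touched record $i$.

If $q\in F$, he plays $\mathsf{stop}$ in $G_L$ and wins. Otherwise he plays $\mathsf{ask}$ with tag $*$ in $G_L$. Eve must answer with a tag $o=(\beta,\varepsilon)$. Adam plays $\mathsf{claim}_o$, after which the sides are still $L$ and $R$.

Suppose that this claim is true. Adam plays $\mathsf{move}_\alpha$, where $\alpha$ is his strategy's reply to $\varepsilon$. He lets $Y$ skip record $i$ and completes the round. The invariant is restored. If Eve always makes true claims, a final state is therefore reached.

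Suppose instead that the claim is false. Adam challenges in $G_L$ with $\sigma=0$, and Eve answers with some $\sigma'$. He lets $Y$ complete its wait for $r$, and plays $\mathsf{probe}_\beta$ in $G_R$ with $\kappa'_L=0$ and $\kappa'_R=1-\sigma'$. The signal that $X$ awaits in $G_R$ has not been sent. Eve must answer with $\mathsf{probe}_\beta$ in $G_L$, and there are two cases.

- She chooses $\kappa_L=0$. Then $\mathsf{get}_X$ is enabled in $G_L$ but not in $G_R$, and Adam plays it.
- She chooses $\kappa_L=1$. Then Adam plays $\mathsf{get}_Y$. In $G_L$ it consumes $y$, which was sent by $e_{a_i}$. In $G_R$ it consumes $z_\beta$, which was sent by $e_\beta$. All earlier gets of $Y$ consumed signals sent at or before $e_0$. Since $\beta\ne a_i$, Lemma 3.2(2) shows that $e_1$ causes this get in exactly one of the nets. By Lemma 3.2(3), the two configurations are not isomorphic.

Adam wins in both cases. ∎

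The converse must hold however Adam schedules the two processes, and also when he undoes events.

**Lemma 5.5 (Completeness).** *If Eve wins the delay game, then $G_L\sim_{hhp}G_R$.*

*Proof.* Fix a winning strategy for Eve, defined on all histories. Given the labels of $X$ before round $i$, put $o_i=(a_i,\varepsilon_i)$. Here $a_i$ is the bit in record $i$, and $\varepsilon_i$ is the strategy's reply to the preceding pairs $(\varepsilon,\alpha)$.

We use primes for values in $G_R$. Relate configurations $C$ of $G_L$ and $C'$ of $G_R$ if they have the same shape and satisfy the following conditions.

- **H1.** In each round $i$ whose $\mathsf{ask}$ has occurred, either the two tags are equal, or they are $(*,o_i)$ and the round began with sides $(L,R)$.
- **H2.** A false probe has $(\kappa_L,\kappa_R)=(\kappa'_L,\kappa'_R)$.
- **H3.** A challenge of a false claim has $\sigma=\sigma'$.
- **H4.** If there are a challenge in round $i$ and a probe of record $i$ with the same $\beta$, then $\sigma=\kappa_S$ iff $\sigma'=\kappa'_{S'}$. Here $S,S'$ are the sides at the challenge.

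The empty configurations are related. Equal tags lead to equal sides, and by H1 the tags and sides then stay equal. Tags $(*,o_i)$ lead to sides $(L,R)$ if the claim is $o_i$, and to $(L,L)$ otherwise. We obtain the following fact.

> (†) While the sides differ, they are $(L,R)$, all claims are true, and the play follows Eve's strategy. In particular $q\notin F$.

We show that the canonical bijections between related configurations form a hereditary hp bisimulation.

*Isomorphism.* The shape determines every arrow except possibly the arrow into the get that follows a probe. In particular, the get that follows a challenge has its arrow from the unique probe. After a true probe, the arrow starts at $e_\beta$ whichever signal is awaited. After a false probe, both sides await the same signal, by H2. So all arrows correspond.

*Restriction.* A subconfiguration of $C$ and its image are configurations of the same shape. Conditions H1–H4 constrain only events that are present, using data fixed by those events and their causes. In particular, the bit of a probed record is fixed by the time $r$ is sent. Hence the conditions survive restriction.

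*Extension.* Let Adam add an event on either side. Eve answers as follows.

- For $\mathsf{ask}$, she copies the tag, except that she answers $*$ by $o_i$ when the sides are $(L,R)$.
- If $\mathsf{stop}$ is enabled, the sides are equal by (†), and she copies it.
- For a false probe, she copies both bits. If H4 applies, the challenged claim is also false. The sides then agree by (†), and the bits $\sigma$ agree by H3. So H4 holds.
- For a challenge of a false claim, she copies $\sigma$. If H4 applies, it holds by (†) and H2.
- For a true probe, or a challenge of a true claim, her secret bits are constrained only by H4. If H4 applies, she chooses them so that its equation has the same truth value on her side as on Adam's.
- A try is answered by a try of the same kind.
- Every other event, apart from a get, is determined by its label and is available on both sides. She copies it.

It remains to see that a get is enabled on both sides or on neither. Unless it follows a challenge, it needs corresponding sending events on the two sides, as we saw above. So suppose that it follows a challenge in round $i$. Then $X$ has stored exactly the records up to $i+m-1$, and $Y$ has skipped all records before $i$. Among the records that can have been probed, only record $i$ uses the awaited signal. Thus the get is enabled iff record $i$ has been probed with the same $\beta$ and with $\kappa_S=\sigma$. By H4, this holds on both sides or on neither. ∎

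**Theorem 5.6 (Hardness without state explosion).** *Let $\approx$ be any relation that satisfies ${\sim_{hhp}}\subseteq{\approx}\subseteq{\sim_{hp}}$ on duets. The explicit problem for $\approx$ is EXPTIME-hard, already for duets over a fixed alphabet. The explicit problem for $\sim_{hp}$ is EXPTIME-complete on every class of safe nets that contains the duets.*

*Proof.* By Lemmas 5.4 and 5.5 and determinacy, $G_L\approx G_R$ iff Eve wins the delay game. Lemmas 5.2 and 5.3 give hardness, and Theorem 2.2 gives the upper bound. ∎

**Corollary 5.7.** *There is a constant $c>0$ such that no such relation $\approx$ can be decided on explicit duets of size $n$ in time $O(2^{n^c})$. In particular, no logic whose equivalence is decidable in polynomial time on the state graphs of duets captures hp bisimilarity on safe free-choice nets without auto-concurrency.*

*Proof.* By the time hierarchy theorem, some language in EXPTIME cannot be decided in time $O(2^\ell)$ on inputs of length $\ell$. Our reduction does not depend on $\approx$, and maps these inputs to instances of size $O(\ell^d)$ for some $d$. Take any $c<1/d$. ∎

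Together with Proposition 4.7, this gives a second proof of Corollary 4.5.

### 5.3 Pomset Traces

For pomset traces no challenges are needed, because every error in a cell that has been read is visible in the pomset. Given a delay automaton $\mathcal A$ with delay $m$, let $D(\mathcal A)$ be the ring of length $m$ in which $X$ runs the following program.

> Write $0$ to $A_1,\dots,A_m$, and secretly choose an initial state $q$. For $i=1,2,\dots$, do one of the following.
>
> - If $q\in F$, perform $\mathsf{accept}$ and halt.
> - Perform $\mathsf{next}$ and read $B_i$, with guess $g_i$. Choose $(q,g_i,w_i,b,q')\in\Delta$ by a step labelled $w_i$. Set $q:=q'$ and write $b$ to $A_{i+m}$.

If $a_i$ is the bit written to $A_i$, then

$$g_i=a_i\oplus\delta(A_i)\oplus\delta(B_i).\tag{2}$$

We use two auxiliary automata with the same alphabet and delay as $\mathcal A$. Both always write $0$, and both can move on every bit and every letter. The automaton $\mathcal U$ has a single state, which is final. The automaton $\mathcal E$ has two states, and is in its final state iff it has read a $1$ from the delay line. So $\mathcal E$ accepts no word. Let $\mathcal A+\mathcal E$ be the disjoint union.

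**Lemma 5.8.** *$D(\mathcal A+\mathcal E)\sim_{pt}D(\mathcal U)$ iff $\mathcal A$ accepts every word.*

*Proof.* To *replay* a run in the other net, copy its labels and the kinds of its tries, and make every guess so as to reproduce its error. By Lemma 3.4(4), no get is blocked. The replay therefore succeeds provided the automaton can supply the letters and, if required, a final state. By Lemma 3.4(3), it then has the same pomset.

Every run of $D(\mathcal A+\mathcal E)$ can be replayed in $D(\mathcal U)$. Every run of $D(\mathcal U)$ without $\mathsf{accept}$ can be replayed using $\mathcal E$.

Suppose that $\mathcal A$ accepts every word, and take a run of $D(\mathcal U)$ that performs $\mathsf{accept}$ after $w_1\dots w_n$. If $\delta(A_i)\neq\delta(B_i)$ for some $i\le n$, replay it using $\mathcal E$. By (2), $\mathcal E$ reads a $1$ and reaches its final state. Otherwise (2) gives $g_i=a_i$ for all $i\le n$ in any replay, so the replay can follow an accepting computation of $\mathcal A$. Hence the nets are equivalent.

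Conversely, suppose that the nets are equivalent, and let $w_1\dots w_n$ be any word. Take a run of $D(\mathcal U)$ that performs $\mathsf{accept}$ after this word and has all errors $0$. Some run of $D(\mathcal A+\mathcal E)$ has the same pomset. The cells $A_i$ and $B_i$ with $i\le n$ have been completely read in it, so their errors are $0$ by Lemmas 3.2(3) and 3.4(2). By (2), its process $X$ follows an accepting computation of $\mathcal A+\mathcal E$ on the word. Since $\mathcal E$ accepts nothing, $\mathcal A$ accepts the word. ∎

**Theorem 5.9 (Pomset traces).** *The explicit problem for $\sim_{pt}$ is EXPSPACE-complete, already for duets over a fixed alphabet.*

*Proof.* Hardness follows from Lemmas 5.2, 5.8 and 3.4(1). The upper bound is Theorem 2.2. ∎

## 6 Discussion and Related Work

Our results connect work on logics for causality with work on the complexity of equivalence checking.

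**Logics.** Baldan and Crafa [1], and Phillips and Ulidowski [17], characterise hp bisimilarity by logics with an unlimited supply of event variables. The modality of the hp fragment of [1] executes an event, tests its dependence on named events, and names it. This is expressible in $\mathbb L^k$ with the same variables. Hence the lower bound of Theorem 4.4 applies to that fragment too. Fröschle and Hildebrandt [6] proved that bounded backtracking gives a strict hierarchy of equivalences finer than hp bisimilarity. The restriction studied here is on memory during forward play, and it loses even the pomset traces. Our counterexamples do not concern the model-checking games of [8].

**Complexity.** The closest earlier result is that of Jategaonkar and Meyer [11], whose upper bounds we use. For safe nets they found the same complexity for causal equivalences as for their interleaving counterparts. Theorems 5.6 and 5.9 show that this agreement is an effect of the succinct input: on state graphs, causality costs an exponential of its own. We know of no earlier superpolynomial lower bound for hp bisimilarity in terms of the size of the state graph. Hereditary hp bisimilarity is undecidable on finite systems [12], and Fröschle [5] studies its decidability, and its coincidence with hp bisimilarity, on subclasses. Register automata show a similar gap between a small control graph and a hard bisimilarity problem [15]. There, however, the memory is part of the model and can be tested directly.

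**Techniques.** The tags in Section 5.2 are an instance of Defender's forcing, as described by Jančar and Srba [10]. Making a net free-choice by letting it guess, and deadlock on a wrong guess, is also a standard device; see [4]. What we add is a way to store bits in the causal order, and to check them, while keeping the state graph small.

## 7 Concluding Remarks

Excluding confusion and auto-concurrency does not make causality local. With only two sequential processes, a forward logic of the kind considered here needs linearly many event variables to capture hp bisimilarity. On the same systems, hp bisimilarity and pomset-trace equivalence are as hard on state graphs as they are on nets.

Our constructions use both nondeterminism and deadlock. Some nondeterminism is to be expected, since deterministic event structures with the same step sequences are isomorphic [19]. We leave open whether the EXPTIME lower bound extends to every equivalence between hp bisimilarity and pomset-trace equivalence.
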